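# Uniformly accurate interpolation of latent correlations

Claude

*Autonomous unpublished manuscript*

## Abstract

In latent Gaussian copula models for continuous, binary and zero-inflated data, each correlation is estimated by inverting a bridge function at the sample Kendall's $\tau$. Yoon, Müller and Gaynanova (2021) replaced this inversion by interpolation in a stored table. Their error bounds cover two of the five variable combinations that need a table, and diverge as the proportion of zeros approaches one. We show that, after a closed-form change of coordinates, multilinear interpolation with grid width $h$ has error at most $Ch^2$ for an absolute constant $C$. The bound holds for all five combinations, all proportions of zeros and all correlations. One table of size $O(\varepsilon^{-d/2}\log^d n)$, where $d\le3$, therefore gives accuracy $\varepsilon$ on every data set with at most $n$ samples, with no fallback to optimization. We also prove that piecewise polynomial interpolation converges geometrically, so that a table of size polylogarithmic in both $n$ and $1/\varepsilon$ suffices.

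## 1 Introduction

Sequencing studies often record continuous, binary and zero-inflated variables on the same subjects. Many of these variables, such as rare mutations or rare microbial taxa, are nonzero in only a few samples. Latent Gaussian copula models describe the dependence among all of them by one correlation matrix (Liu et al., 2009; Fan et al., 2017; Yoon et al., 2020). An entry of this matrix is estimated by solving $F(r)=\widehat\tau$, where $\widehat\tau$ is the sample Kendall's $\tau$ and $F$ is a bridge function that depends on the variable types and on the proportions of zeros.

Solving one equation for each pair of variables is expensive. Yoon et al. (2021) proposed to tabulate $F^{-1}$ and interpolate. They bounded the error for binary/continuous and truncated/continuous pairs, and used optimization when $\widehat\tau$ is near the end of its range. Huang et al. (2021) obtained smaller tables by rescaling Kendall's $\tau$, without a new error bound. The analyses of $F^{-1}$ in Fan et al. (2017), Yoon et al. (2020) and Chung et al. (2022) assume bounded thresholds and correlations bounded away from $\pm1$. To our knowledge, no interpolation bound that is uniform in the thresholds is available for any of the five combinations.

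Here we prove such a bound for all five. We locate $\tau$ within its exact attainable range, and put this relative position and the proportions of zeros on the logit scale. In these coordinates the second derivatives of the inverse bridge function are bounded by an absolute constant. The idea of rescaling $\tau$ is taken from Huang et al. (2021), and odds ratios have long been used to approximate the tetrachoric correlation (Digby, 1983; Bonett and Price, 2005). Our contributions are the particular coordinates and the uniform estimates.

Section 2 recalls the model and the existing bounds. Section 3 gives the new coordinates and the two main theorems. Section 4 compares table sizes, and Section 5 discusses limitations. All proofs are in the Supplementary Material.

## 2 Latent correlation for mixed data

### 2.1 Latent Gaussian copula model

It is enough to consider one pair of variables. Let $(X,Y)$ be standard bivariate normal with correlation $r$. Up to a strictly increasing transformation, the first observed variable is $X$ if it is continuous (C), $I(X>a)$ if it is binary (B), and $\max(X,a)$ if it is truncated (T). The second is obtained in the same way from $Y$ and a threshold $b$. The proportions of zeros are $\pi_1=\Phi(a)$ and $\pi_2=\Phi(b)$, and we write $\bar\pi_j=1-\pi_j$.

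The CC case has the explicit inverse $\sin(\pi\tau/2)$. Up to exchanging the variables, the other cases are BC and TC, for which we set $d=2$, and BB, BT and TT, for which we set $d=3$.

### 2.2 Bridge function

Let $(X',Y')$ be an independent copy of $(X,Y)$. Let $s_1(X,X')$ and $s_2(Y,Y')$ be the signs of the differences between the corresponding observed values. The bridge function is
$$F(r)=F(r;a,b)=\mathbb E\{s_1(X,X')s_2(Y,Y')\}.$$
It is continuous and strictly increasing on $[-1,1]$. Put $\tau_\pm=F(\pm1)$. Then $|\tau_\pm|$ is the probability that neither variable is tied when $Y=\pm X$, which gives Table 1.

**Table 1.** Endpoints of the range of $F$.

| Case | $\tau_+$ | $-\tau_-$ |
|---|---|---|
| BC | $2\pi_1\bar\pi_1$ | $2\pi_1\bar\pi_1$ |
| TC | $1-\pi_1^2$ | $1-\pi_1^2$ |
| BB | $2\min(\pi_1\bar\pi_2,\bar\pi_1\pi_2)$ | $2\min(\pi_1\pi_2,\bar\pi_1\bar\pi_2)$ |
| BT | $2\pi_1\min(\bar\pi_1,\bar\pi_2)$ | $2\bar\pi_1\min(\pi_1,\bar\pi_2)$ |
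| TT | $1-\max(\pi_1,\pi_2)^2$ | $1-\pi_1^2-\pi_2^2+(\pi_1+\pi_2-1)_+^2$ |

When $d=3$, the lines $a=\pm b$ divide the plane into four open *sectors*. On each sector, $\tau_\pm$ are polynomials in $(\pi_1,\pi_2)$.

### 2.3 Existing computation

The estimator to be computed is
$$\widehat r=\arg\min_{r\in[-1,1]}\{F(r)-\widehat\tau\}^2,\tag{1}$$
with $\pi_1,\pi_2$ set to the observed proportions of zeros. Yoon et al. (2021) interpolate $F^{-1}$ in the coordinates $(\tau,a,b)$. For grid width $h$, Theorems 3 and 4 of their arXiv version give the error bounds
$$2h^2|r|(2M^2+1)e^{M^2}\qquad(\text{BC},\ |a|\le M),\tag{2}$$
$$\frac{4h^2}{\Phi(-\sqrt2M)^2}\max\left\{\frac{|r|}{\Phi(-\sqrt2M)},\sqrt{1-r^2}\right\}\qquad(\text{TC},\ a\le M).\tag{3}$$
They give no bounds for BB, BT or TT.

## 3 Inversion via interpolation on the logit scale

### 3.1 Logit coordinates

**Definition 1.** For $\tau_-<\tau<\tau_+$, let
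$$u=\log\frac{\tau-\tau_-}{\tau_+-\tau},\qquad \alpha=\log\frac{\pi_1}{\bar\pi_1},\qquad\beta=\log\frac{\pi_2}{\bar\pi_2}.$$
The *logit coordinates* are $\mathbf x=(u,\alpha)$ if $d=2$, and $\mathbf x=(u,\alpha+\beta,\alpha-\beta)$ if $d=3$. The function $G:\mathbb R^d\to(-1,1)$ is defined by $G(\mathbf x)=F^{-1}(\tau;a,b)$.

**Definition 2.** A rectangular grid is *admissible* if $d=2$, or if $d=3$ and zero is a node of its second and third axes.

Since $a=\pm b$ exactly when $\alpha=\pm\beta$, no cell of an admissible grid crosses the boundary of a sector.

### 3.2 Error bound for multilinear interpolation

**Theorem 1.** *There is an absolute constant $C$ such that, in each of the cases BC, TC, BB, BT and TT, the multilinear interpolant $\widetilde G$ of $G$ on any admissible grid of maximal width $h$ satisfies*
$$|G(\mathbf x)-\widetilde G(\mathbf x)|\le Ch^2$$
*at every point $\mathbf x$ covered by the grid.*

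Theorem 1 removes the dependence on $M$ in (2) and (3) and adds the three missing cases. It allows arbitrarily unbalanced variables, nearly equal thresholds, and correlations arbitrarily close to $\pm1$. The order $h^2$ cannot be improved, because $G$ is bounded and strictly increasing in $u$, and so has a nonzero second derivative somewhere.

**Remark 1.** Yoon et al. (2021, Remark 1) associate accurate interpolation with bounded thresholds and correlations bounded away from one. In logit coordinates neither condition is needed.

### 3.3 Error bound for polynomial interpolation

For higher-order accuracy we refine the grid near the sector boundaries. Let $\xi=\log|a|$ if $d=2$, and $\xi=(\log|a+b|,\log|a-b|)$ if $d=3$. We use one table for each sign pattern of $a$, or of $(a+b,a-b)$. A quantity that equals zero is held at zero and its coordinate is omitted, so there are at most nine tables. For $\Lambda\ge2$, let
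$$\mathcal B_\Lambda=\{(u,\xi):\ |u|\le\Lambda,\ -\Lambda\le\xi_i\le\tfrac12\log\Lambda\text{ for all }i\}.$$

**Theorem 2.** *There are absolute constants $c,C>0$ with the following property, in all five cases and for every sign pattern. Divide $\mathcal B_\Lambda$ into boxes with sides at most $c\Lambda^{-7}$. On each box, interpolate $F^{-1}$, as a function of $(u,\xi)$, at the tensor product of $\ell+1$ Chebyshev points per axis. Then the error is at most $C2^{-\ell}$ on $\mathcal B_\Lambda$, for every $\ell\ge1$.*

### 3.4 Implementation

We assume that neither observed variable is constant. A truncated variable without zeros is treated as continuous.

**Algorithm 1** (Logit interpolation).

1. Compute $\widehat\tau$ and the proportions of zeros, and read $\tau_\pm$ from Table 1.
2. If $\widehat\tau\ge\tau_+$, return $1$. If $\widehat\tau\le\tau_-$, return $-1$.
3. Otherwise compute the coordinates of Theorem 1 or Theorem 2, and return the interpolated value.

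Step 2 agrees exactly with (1). No step uses optimization or a multivariate normal probability.

## 4 Assessment of table size

Grid widths in different coordinates are not directly comparable, so we compare the numbers of stored values.

**Corollary 1.** *Let $n\ge2$ and $0<\varepsilon\le1/2$. In each of the five cases there are fixed tables with which Algorithm 1 computes (1) to within $\varepsilon$ for every data set with at most $n$ samples. Their size is*

1. *$O(\varepsilon^{-d/2}\log^dn)$ for multilinear interpolation;*
2. *$O\{\log^d(1/\varepsilon)\log^{8d}n\}$ for polynomial interpolation.*

To cover the same data sets using (2) or (3), one must take $M=\Phi^{-1}(1-1/n)$, so that $e^{M^2}=n^{2+o(1)}$. This gives Table 2.

**Table 2.** Order of the number of stored values that guarantees accuracy $\varepsilon$.

| Case | From (2) and (3) | Theorem 1 | Theorem 2 |
|---|---|---|---|
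| BC | $\varepsilon^{-1}n^{2+o(1)}$ | $\varepsilon^{-1}\log^2n$ | $\log^2(1/\varepsilon)\log^{16}n$ |
| TC | $\varepsilon^{-1}n^{6+o(1)}$ | $\varepsilon^{-1}\log^2n$ | $\log^2(1/\varepsilon)\log^{16}n$ |
| BB, BT, TT | no bound | $\varepsilon^{-3/2}\log^3n$ | $\log^3(1/\varepsilon)\log^{24}n$ |

For grids equally spaced in $\tau$, or in a linear rescaling of $\tau$, no sharper analysis can remove the polynomial dependence on $n$.

**Proposition 1.** *Consider BC or TC with $a\ge0$, and let $0<\varepsilon<1/12$. Suppose that a continuous piecewise linear function of $\tau$, with values in $[-1,1]$ and knots at equal distance $h$, approximates $F^{-1}$ to within $\varepsilon$ on $[0,\tau_+]$. Then, for an absolute constant $c>0$,*
$$\tau_+/h\ge c\,\varepsilon\exp\{(1-12\varepsilon)a^2/2\}.$$

For fixed $\varepsilon$ and $a=\Phi^{-1}(1-1/n)$, this requires at least $n^{1-12\varepsilon-o(1)}$ knots.

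## 5 Discussion

The loss of interpolation accuracy for rare variables and strong correlations can be removed by changing coordinates. A single table then serves all data sets up to a given size, and it grows only polylogarithmically with that size.

Our results are theoretical. We have not evaluated the constants or run numerical comparisons, and the power of $\Lambda$ in Theorem 2 is not optimized. The bounds concern the computation of (1) and say nothing about its statistical error. Ordinal variables with more than two levels are not covered.

# SUPPLEMENTARY MATERIAL

## S1 Notation

We write $A\lesssim B$ if $A\le CB$ for an absolute constant $C$, and $A\asymp B$ if also $B\lesssim A$. Variables in subscripts denote partial derivatives. Put $\langle x\rangle=1+|x|$. We use Mills' bounds $\Phi(-x)\asymp\phi(x)/\langle x\rangle$ for $x\ge0$, which imply $\phi(x)\lesssim\langle x\rangle\Phi(x)$ for all $x$.

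For $|r|<1$, let
$$\sigma=\sqrt{1-r^2},\qquad \nu=\sqrt{2-r^2},\qquad v=\frac{a-rb}{\sigma},\qquad w=\frac{b-ra}{\sigma},$$
$$N(x,y)=\frac{(x+y)^2}{2(1+r)}+\frac{(x-y)^2}{2(1-r)},\qquad \phi_2=\frac{e^{-N/2}}{2\pi\sigma},\qquad H(x,y)=\Pr(X>x,Y>y).$$
Then $N(a,b)=a^2+w^2=b^2+v^2$ and $\sigma\phi_2(a,b)=\phi(a)\phi(w)=\phi(b)\phi(v)$. Plackett's (1954) identities are $\partial_r\phi_2=\partial_x\partial_y\phi_2$ and $H_r=\phi_2$. Define
$$f=F_r,\qquad J=\sigma f,\qquad g=\sigma^2f,\qquad P=F-\tau_-,\qquad Q=\tau_+-F,\qquad S=P+Q.$$
For a function $R$ of $(r,a,b)$, define the pointwise quantity
$$\|R\|=|R|+\frac{|R_a|}{\langle a\rangle}+\frac{|R_b|}{\langle b\rangle}.$$
If the second variable is continuous, we set $b=-\infty$ and omit all terms that come from derivatives in $b$.

Let $p_{ij}$ be the probability of the cell $\{I(X>a)=i,\ I(Y>b)=j\}$. According as the first variable has type B, T or C, let
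$$\widehat X=a,\ \max(X,a),\ X\qquad\text{and}\qquad\kappa_1(X)=1,\ I(X\le a),\ 0.$$
Define $\widehat Y$ and $\kappa_2(Y)$ likewise, and put $\omega_j=2-\kappa_j$ and $k=\mathbb E(\kappa_1\kappa_2)$.

## S2 Proofs of the main results

***Proof of Theorem 1.*** Work inside a sector, and let $\nabla$ denote derivatives in $(u,\alpha,\beta)$.

Since $\partial_\alpha\pi_1=\pi_1\bar\pi_1$, each monomial in $\pi_1,\bar\pi_1,\pi_2,\bar\pi_2$ has first and second derivatives bounded by a constant multiple of itself. By Table 1 and $1-\pi_j^2=\bar\pi_j+\pi_j\bar\pi_j$, the function $S$ is a positive combination of such monomials, except for TT with $a+b<0$. In that case, taking $a>b$, we have $S=2(1-\pi_1^2)-\pi_2^2$ and $\pi_2^2\le1-\pi_1^2\le S$. Hence $|\nabla S|+|\nabla^2S|\lesssim S$ in all cases.

The derivative $\chi=da/d\alpha=\pi_1\bar\pi_1/\phi(a)$ and the second derivative $\chi(1-2\pi_1)+a\chi^2$ are both $O(1/\langle a\rangle)$. The same holds for $b$. At any given point, Lemmas 2 and 5 below therefore provide $L\ge1$ and $R\in\{P,Q\}$ such that
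$$R+|\nabla R|\lesssim\frac{\sigma f}{L},\qquad|\nabla^2R|\lesssim f,\qquad|\nabla f|\lesssim\frac{Lf}{\sigma},\qquad|f_r|\lesssim\frac{L^2f}{\sigma^2}.$$
In these derivatives $r$ is held fixed.

The function $G$ solves $R(G,a,b)=V$, where $V=S/(1+e^{-u})$ if $R=P$ and $V=S/(1+e^{u})$ if $R=Q$. We have $R_r=\pm f$ and $|\nabla V|+|\nabla^2V|\lesssim V=R$. Differentiating once gives $|\nabla G|\lesssim\sigma/L$. Differentiating twice gives
$$f|\nabla^2G|\lesssim|f_r||\nabla G|^2+|\nabla f||\nabla G|+|\nabla^2R|+R\lesssim f.$$
Thus the second derivatives of $G$ are bounded by an absolute constant, also after the linear change to $\mathbf x$.

The function $G$ is continuous on $\mathbb R^d$, and it is smooth in the interior of each cell of an admissible grid. On such a cell the multilinear interpolation error is at most $(d/8)h^2\max_i\sup|\partial^2G/\partial x_i^2|$, with the supremum taken over the interior (Weiser and Zarantonello, 1988). ∎

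***Proof of Theorem 2.*** Put $z=\operatorname{artanh}r$, so that $\sigma=\operatorname{sech}z$ and $F_z=g$. Fix $(u_0,\xi_0)\in\mathcal B_\Lambda$, with corresponding values $r_0,z_0,\sigma_0,g_0,J_0$. The thresholds of binary and truncated variables are at most $\sqrt\Lambda$ in absolute value. By Table 1 and $|u_0|\le\Lambda$, at this point
$$\min(P,Q)\ge e^{-C\Lambda}.\tag{S1}$$

*Step 1: complex perturbations of $g$.* Write $\delta_\pm=a\pm b$ and $\lambda_\pm=1\pm r$, so that $1/\lambda_\pm=(1+e^{\mp2z})/2$. For a continuous second variable, use $b=0$ in this step. Representation (S4) in Lemma 2 reads
$$g=\int\exp\left\{-\frac{(\delta_+\mathbf 1+\zeta_+)^2}{4\lambda_+}-\frac{(\delta_-\mathbf 1+\zeta_-)^2}{4\lambda_-}\right\}d\mu(\zeta).$$
Here $\mathbf 1=(1,1)$, $\zeta_\pm=(\zeta_1\pm\zeta_2,\zeta_3\pm\zeta_4)$, and the square of a vector is the sum of the squares of its entries. The integral is holomorphic for $|\operatorname{Im}z|<\pi/4$ and $\delta_\pm\in\mathbb C$.

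Let $\eta=c_0\Lambda^{-3/2}$ with $c_0$ small. For any real $z$, replace $(z,\delta_\pm)$ by $(z+\theta_0,\delta_\pm e^{\theta_\pm})$, where the $\theta$'s are complex of modulus at most $\eta$. Denote the new value of the integral by $g^\theta$. Each $1/\lambda_\pm$ is multiplied by $1+O(\eta)$, uniformly in $z$.

Suppose that $z\ge0$. Substitute $\zeta\mapsto t\zeta$ with $t=e^{\theta_-}$. The resulting identity holds for real $t$ by the homogeneity of $\mu$, and for complex $t$ near $1$ by analytic continuation. It multiplies the measure and the exponent by $t^2$, restores $\delta_-$, and leaves $\delta_+e^{\theta_+-\theta_-}=\delta_++O(\eta\sqrt\Lambda)$ in place of $\delta_+$.

Since $\lambda_+\ge1$, the new integrand is the unperturbed integrand $e^{-\mathcal N/2}$ times the exponential of a number of modulus at most $\gamma(1+\mathcal N)$. Here $\gamma=C\eta\sqrt\Lambda=Cc_0/\Lambda$. For $z<0$, exchange the roles of the two signs. In both cases,
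$$|g^\theta-g|\le\int e^{-\mathcal N/2}\{e^{\gamma(1+\mathcal N)}-1\}\,d\mu.\tag{S2}$$

*Step 2: complex perturbations of $P$ and $Q$.* We have $P=\int_{-\infty}^{z_0}g\,dz$. By (S5), $\int_{\mathbb R}\int e^{-\mathcal N/4}d\mu\,dz\le8$. For $4\gamma\le1$, dominated convergence shows that $P^\theta=\int_{-\infty}^{z_0}g^\theta dz$ is a holomorphic extension of $P$. Apply Jensen's inequality under the probability measure $e^{-\mathcal N/2}d\mu\,dz/P$ on $\{z\le z_0\}$. With (S2), this gives
$$|P^\theta/P-1|\le e^\gamma(8/P)^{4\gamma}-1.$$
By (S1), the right side is at most $1/4$ if $c_0$ is small. The same argument applies to $Q$. Hence $U(z,\xi)=\log(P/Q)$ is holomorphic, with $|U-u_0|\le1$, on the polydisc of radius $\eta$ about $(z_0,\xi_0)$.

*Step 3: a lower bound on $U_z$.* At the centre, $U_z=g_0/P+g_0/Q$. We claim that $U_z\gtrsim1/\Lambda$. Lemma 5 gives $\min(P,Q)\lesssim J_0=g_0/\sigma_0$, and this extends to $a=\pm b$ by continuity. The claim follows if $\sigma_0^2\ge1/\Lambda$.

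Otherwise suppose that $r_0>0$. For $r\ge r_0$, the form $\mathcal N$ is at least $(1+r_0)/2\ge1-\sigma_0^2/2$ times its value at $r_0$. By (S5) and Jensen's inequality,
$$g(z)\le g_0\,\mathbb E^*e^{\sigma_0^2\mathcal N/4}\le g_0(3/J_0)^{\sigma_0^2}\lesssim g_0\qquad(z\ge z_0),$$
where $\mathbb E^*$ and $\mathcal N$ are taken at $r_0$, and we used $J_0\gtrsim e^{-C\Lambda}$. Lemma 1 also gives $g(z)\lesssim e^{-z}$. Thus $Q\lesssim tg_0+e^{-t}$ for every $t>0$. Taking $t$ to be a large multiple of $\Lambda$ and using (S1), we get $Q\lesssim\Lambda g_0$. If $r_0<0$, the same argument gives $P\lesssim\Lambda g_0$.

*Step 4: inversion.* Choose an absolute $c_1\in(0,1]$ with $U_z\ge4c_1/\Lambda$, and put $\varrho=c_1\eta^2/\Lambda$. On the circle $|z-z_0|=\varrho$, the linear term of $U(z,\xi_0)-u_0$ has modulus at least $4c_1\varrho/\Lambda$. By Cauchy's estimates, the higher terms total at most $2\varrho^2/\eta^2=2c_1\varrho/\Lambda$. The gap between these bounds is of order $\Lambda^{-5}$.

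Moving each coordinate of $(u,\xi)$ by at most $c_2\Lambda^{-7}$ changes $U-u$ by $O(c_2\Lambda^{-7}/\eta)$, which is less than the gap for small $c_2$. By Rouché's theorem, $U(z,\xi)=u$ has exactly one solution inside the circle. This solution is simple, hence holomorphic in $(u,\xi)$, and it is real for real arguments. Since $|\tanh z|\le1$ for $|\operatorname{Im}z|\le\pi/4$, the function $F^{-1}$ extends holomorphically, with modulus at most $1$, to the polydisc of radius $c_2\Lambda^{-7}$ about $(u_0,\xi_0)$.

*Step 5: interpolation.* Take $c=c_2/8$, and let $(u_0,\xi_0)$ be the centre of a box. Cauchy's estimates on complex lines through the centre show that the Taylor polynomial of total degree $\ell$ has error at most $\sum_{j>\ell}16^{-j}$ on the box. Tensor Chebyshev interpolation reproduces this polynomial. Its operator norm is at most $\{1+(2/\pi)\log(\ell+1)\}^d$ (Trefethen, 2013, Theorem 15.2). The error is therefore $O(2^{-\ell})$. ∎

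***Proof of Corollary 1.*** For sample size $n'\le n$, both $\widehat\tau$ and $\tau_\pm$ are integer multiples of $1/\{n'^2(n'-1)\}$. If Step 3 of Algorithm 1 is reached, then $\widehat\tau-\tau_-$ and $\tau_+-\widehat\tau$ lie in $[n^{-3},2]$. Hence $|u|\le\log(2n^3)$. Also $|\alpha|,|\beta|\le\log n$. Theorem 1 with $h\asymp\sqrt\varepsilon$ gives part 1.

The estimated thresholds are at most $\sqrt{2\log n}$ in absolute value. Since $(\Phi^{-1})'\ge1$, each of $|a|$, $|a+b|$ and $|a-b|$ is zero or at least $1/n$. Theorem 2 with $\Lambda=8\log n$ and $\ell\asymp\log(1/\varepsilon)$ uses $O(\Lambda^{8d})$ boxes and gives part 2. ∎

***Proof of Proposition 1.*** Let $r=1-3\varepsilon$. The approximation is $(2/h)$-Lipschitz, and it rises by at least $\varepsilon$ between $F(r)$ and $\tau_+$. So $Q(r)\ge\varepsilon h/2$. By (S14) for BC, and by $Q=4\Gamma$ and (S15) for TC, we have $Q(r)\lesssim e^{-a^2/\nu^2}/\langle a\rangle$. Also $\tau_+\gtrsim e^{-a^2/2}/\langle a\rangle$. The result follows from $2/\nu^2-1\ge1-2\sigma^2\ge1-12\varepsilon$. ∎

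## S3 Supporting lemmas

The first lemma collects derivatives of $F$. For BC and TC, equivalent expressions for $f$ appear in Yoon et al. (2021).

**Lemma 1.** *In all five cases,*
$$f=2\,\mathbb E\{\omega_1\omega_2\,\phi_2(\widehat X,\widehat Y)\}.\tag{S3}$$
*In particular, $0<J\le4/\pi$ and $f\ge2k\phi_2(a,b)$. Moreover, $|F_a|\le2\phi(a)$ and $|F_{aa}+aF_a|\le f$, the same bounds hold for $b$, and*
$$F_{ab}=2k\phi_2(a,b)-2\phi(a)\phi(b)K_1K_2.$$
*Here $K_j=1$ for a binary variable, while $K_1=\Phi(v)$ and $K_2=\Phi(w)$ for truncated variables.*

***Proof.*** As a function of $x$, $s_1(x,X')$ is a step function with one jump, of height $\omega_1(X')$, at $\widehat X'$. Differentiate the density of $(X,Y)$ by Plackett's identity and integrate by parts. This gives half of (S3). The density of $(X',Y')$ gives the other half by symmetry.

Let $\delta_a$ be the point mass at $a$. As distributions, $\partial_as_1(x,x')=-\delta_a(x)\kappa_1(x')+\delta_a(x')\kappa_1(x)$. With an independent variable $Y_a\sim\mathrm N(ra,\sigma^2)$, this gives
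$$F_a=-2\phi(a)\,\mathbb E\{\kappa_1(X')s_2(Y_a,Y')\}.$$
Differentiate again in $a$. For a truncated variable, the derivative of $\kappa_1$ produces the expectation of $s_2$ at two independent copies of $Y_a$, which is zero. Hence
$$F_{aa}+aF_a=-2r\,\mathbb E\{\kappa_1\omega_2\phi_2(a,\widehat Y)\},$$
and this is at most $f$ in absolute value. Differentiating $F_a$ in $b$ instead gives the formula for $F_{ab}$, because $K_1=\mathbb E(\kappa_1\mid Y=b)$ and $K_2=\mathbb E(\kappa_2\mid X=a)$. ∎

For the next lemma, let $\hat x$ and $\hat y$ denote the hat operations with thresholds zero. Let $\mu$ be the image of the measure $(2\pi^2)^{-1}\omega_1(x)\omega_2(y)\,dx\,dy$, also with thresholds zero, under $(x,y)\mapsto\zeta=(\hat x,\hat y,x,y)$. Put
$$\mathcal N=N(a+\zeta_1,b+\zeta_2)+N(a+\zeta_3,b+\zeta_4),$$
where $b$ is replaced by $0$ for a continuous second variable. The measure $\mu$ does not depend on $(r,a,b)$. It is homogeneous: $\int\psi(t\zeta)\,d\mu=t^{-2}\int\psi\,d\mu$ for $t>0$.

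**Lemma 2.** *We have*
$$g=\int e^{-\mathcal N/2}\,d\mu.\tag{S4}$$
*Let $\mathbb E^*$ denote expectation under $e^{-\mathcal N/2}d\mu/g$. Then*
$$\int e^{-\mathcal N/4}d\mu\le\frac{8\sigma}{\pi},\qquad\mathbb E^*e^{\mathcal N/4}\le\frac3J.\tag{S5}$$
*The quantity $L=(1+\mathbb E^*\mathcal N)^{1/2}$ satisfies $|f_a|+|f_b|\lesssim Lf/\sigma$ and $|f_r|\lesssim L^2f/\sigma^2$. Furthermore,*
$$L^2\le1+4\log(3/J),\qquad\text{and, if }d=3,\qquad L^2\le5+2N(a,b).\tag{S6}$$

***Proof.*** Translating the integral in (S3) by $(a,b)$ gives (S4). By homogeneity, $\int e^{-\mathcal N/4}d\mu=2g(r;a/\sqrt2,b/\sqrt2)$. So (S5) follows from the bound $J\le4/\pi$ at these thresholds. Jensen's inequality then gives the first bound in (S6).

Write $\mathcal N=[\mathbf p+\zeta,\mathbf p+\zeta]$, where $\mathbf p=(a,b,a,b)$ and $[\cdot,\cdot]$ is an inner product. Replacing $\zeta$ by $t\zeta$ in (S4) gives $t^{-2}g$. Differentiating at $t=1$ yields $\mathbb E^*[\mathbf p+\zeta,\zeta]=2$. Thus
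$$\mathbb E^*\mathcal N=2+\mathbb E^*[\mathbf p+\zeta,\mathbf p]\le2+\tfrac12\mathbb E^*\mathcal N+N(a,b),$$
which is the second bound. The derivative bounds follow by differentiating (S4), since $|N_x|,|N_y|\le2\sqrt N/\sigma$ and $|N_r|\le2N/\sigma^2$. ∎

**Lemma 3.** *If $x\ge ry$ and $y\ge rx$, then*
$$H(x,y)+\frac{|H_x(x,y)|}{\langle x\rangle}+\frac{|H_y(x,y)|}{\langle y\rangle}\lesssim\frac{\sigma\phi_2(x,y)}{\sqrt{1+N(x,y)}}.$$
*Consequently, when $d=3$, the probability $p_*$ of the cell with indices $I(v\ge0),I(w\ge0)$ satisfies $k\|p_*\|\lesssim J/L$.*

***Proof.*** Put $t=(y-rx)/\sigma\ge0$. Then $|H_x|=\phi(x)\Phi(-t)\lesssim\sigma\phi_2/\langle t\rangle$, and $\langle x\rangle\langle t\rangle\ge\sqrt{1+N}$. The bound for $H_y$ is symmetric.

The centred normal variable $\{(x-ry)X+(y-rx)Y\}/\sigma^2$ has variance $N$, and it is at least $N$ on $\{X>x,Y>y\}$. So $H\le\Phi(-\sqrt N)$, which also holds if $N=0$. Mills' bound gives the first claim. The second follows by reflecting the coordinates and using (S6) and $J\ge2k\sigma\phi_2(a,b)$. ∎

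**Lemma 4.** *Consider BC, TC, BT with $b<ra$, or TT with $b<\min(a,ra)$. Let $m=|a|$ if the first variable is binary, and $m=\max(a,0)$ if it is truncated. Put $J_*=\sigma e^{-m^2/\nu^2}$. Then*
$$J\gtrsim J_*,\qquad J_*/\sigma\ge\phi(a)\phi(ra)\ge\phi(a)^2,\qquad L\lesssim\langle m\rangle+1/\sigma.\tag{S7}$$
*For TC and TT we also have*
$$J\ge(2/\pi)H(\sqrt2a,\sqrt2b).\tag{S8}$$

***Proof.*** The event $\{X>a,Y>b\}$ contributes $8\int_a^\infty\int_b^\infty\phi_2^2$ to (S3). This gives (S8). If the first variable is truncated and $a<0$, then $b<0$. In that case (S8) and $H(0,0)=\arccos(-r)/(2\pi)\ge\sigma/(2\pi)$ give $J\gtrsim\sigma=J_*$.

Otherwise $m=|a|$. Since $b<ra$, we have $\phi_2(a,\widehat Y)\ge\phi_2(a,Y)$, and so $f\ge2\mathbb E\{\kappa_1\phi_2(a,Y)\}$. The product $\phi_2(a,y)\phi(y)$ equals $(2\pi\nu)^{-1}e^{-a^2/\nu^2}$ times the $\mathrm N(ra/\nu^2,\sigma^2/\nu^2)$ density. If $Y$ has this density and $X\mid Y\sim\mathrm N(rY,\sigma^2)$, then $X$ is normal with mean $r^2a/\nu^2$. This mean is at most $a$ when $a\ge0$. So $\kappa_1=1$ with probability at least $1/2$, and $J\gtrsim J_*$.

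The other claims follow from $1/\nu^2\le(1+r^2)/2$ and (S6). ∎

The last lemma is the main estimate. It bounds the distance from $F$ to one end of its range, together with the derivatives of that distance, in terms of the slope $f$.

**Lemma 5.** *Let $|r|<1$, and let $a\ne\pm b$ if $d=3$. For at least one $R\in\{P,Q\}$,*
$$\|R\|\lesssim\frac JL,\qquad\frac{|R_{aa}|}{\langle a\rangle^2}+\frac{|R_{ab}|}{\langle a\rangle\langle b\rangle}+\frac{|R_{bb}|}{\langle b\rangle^2}\lesssim f.\tag{S9}$$

***Proof.*** Write $R=\pm(F-\Pi)$, where $\Pi(\pi_1,\pi_2)$ is the relevant polynomial from Table 1. Its second derivatives $\Pi_{ij}$ are bounded, and $(\partial_a^2+a\partial_a)\Pi=\phi(a)^2\Pi_{11}$. By Lemma 1, it suffices to prove the first bound in (S9) and
$$\phi(a)^2|\Pi_{11}|+\phi(b)^2|\Pi_{22}|+\frac{\phi(a)\phi(b)}{\langle a\rangle\langle b\rangle}|2K_1K_2+\Pi_{12}|\lesssim f.\tag{S10}$$

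Reflecting a binary or continuous variable changes the signs of $r$ and $F$, exchanges $P$ and $Q$, and preserves $f$ and $L$. Reflecting a binary first variable sends $(a,v,w)$ to $(-a,-v,w)$, and similarly for a binary second variable. For TT we may assume $a>b$, so that $v>w$. The four cases below are therefore exhaustive.

We first record two tools. For $d=3$, let $A=\mathbb EH(\widehat X,\widehat Y)$. Then $A_a=\mathbb E\{\kappa_1H_x(a,\widehat Y)\}$, a similar formula holds for $A_b$, and
$$F+2\bar\pi_1\bar\pi_2=4A-2kp_{11}+I(\mathrm{TT})\,p_{11}^2.\tag{S11}$$
For BB, this is $F=2(p_{11}-\bar\pi_1\bar\pi_2)$. For BT, use $F=2\mathbb E\{I(X'>a)s_2(Y',Y)\}$ and $s_2(Y',Y)=\omega_2(Y)I(Y'>\widehat Y)-I(Y>b)$. For TT, a pair is concordant with probability $2A$ and has no tie with probability $1-\pi_1^2-\pi_2^2+p_{00}^2$. Hence
$$F=4A-(1-\pi_1^2-\pi_2^2+p_{00}^2),\tag{S12}$$
and (S11) follows from $p_{00}-p_{11}=\pi_1+\pi_2-1$.

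Next, suppose that the second variable is truncated and $w<0$. Let $F^{\mathrm C}$ be the bridge function obtained by making that variable continuous. Then $F=F^{\mathrm C}-W$, where
$$W=\mathbb E\{s_1(X,X')\operatorname{sign}(Y-Y')I(Y\le b,Y'\le b)\}.$$
We claim that
$$\|W\|\lesssim\pi_2\|p_*\|\qquad\text{for BT, and for TT with }v\ge0.\tag{S13}$$
Indeed, $W$ is the expectation of $\operatorname{sign}(X-X')\operatorname{sign}(Y-Y')$ restricted to the pairs of cells $(10,00)$ and $(00,10)$, and for TT also $(10,10)$. Each pair contains the cell defining $p_*$. If $p'$ is the probability of the other cell, the contribution of the pair is at most $p_*p'$ in absolute value. Each cell is monotone in each threshold, so a first derivative of the contribution is at most $|\partial p_*|p'+p_*|\partial p'|$ in absolute value. Now (S13) follows from $p_*,p'\le\pi_2$, from $|\partial_ap'|=|\partial_ap_*|$, and from $|\partial_bp'|\le\phi(b)\lesssim\langle b\rangle\pi_2$.

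**Case 1: BB, or BT or TT with $w\ge0$.** After reflections, $v,w\ge0$. Since $v+w=(1-r)(a+b)/\sigma$, we have $a+b>0$. Take $R=P$. Then $\Pi=-2\bar\pi_1\bar\pi_2$, and $P$ is given by (S11).

In $p_{00}=\int_{-\infty}^a\phi(x)\Phi\{(b-rx)/\sigma\}dx$, keep only the range $0\le a-x\le\min(\sigma,1/\langle a\rangle)$. This and the symmetric argument, with $k\ge p_{00}$, give
$$k\gtrsim\phi(a)\min(\sigma,1/\langle a\rangle),\qquad k\gtrsim\phi(b)\min(\sigma,1/\langle b\rangle).$$
Since $p_{11}\le p_{00}\le k$, Lemma 3 gives $\|p_{11}^2\|\le2k\|p_{11}\|\lesssim J/L$. It remains to bound $\|A\|$ and $\|kp_{11}\|$.

If $r>0$, then $a=(v+rw)/\sigma\ge0$ and likewise $b\ge0$, so $k\ge1/4$. Monotonicity gives $\|A\|\le\|p_{11}\|$, and clearly $\|kp_{11}\|\lesssim\|p_{11}\|$. Lemma 3 applies.

If $r\le0$, every point with $x\ge a$ and $y\ge b$ satisfies the hypothesis of Lemma 3 and has $N(x,y)\ge N(a,b)$. Averaging that lemma, and using (S3) and (S6), gives $\|A\|\lesssim J/L$. For $y\ge b$ and $t\ge0$ we have $\phi_2(a+t,y)\le\phi_2(a,y)e^{-t^2/(2\sigma^2)}$. Hence $p_{11}\lesssim\sigma|H_x(a,b)|$, and
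$$\frac{p_{11}|k_a|}{\langle a\rangle}\le\frac{p_{11}\phi(a)}{\langle a\rangle}\lesssim\phi(a)\min(\sigma,1/\langle a\rangle)\|p_{11}\|\lesssim k\|p_{11}\|.$$
The same holds for $b$, so $\|kp_{11}\|\lesssim k\|p_{11}\|\lesssim J/L$.

For (S10), we have $\Pi_{11}=\Pi_{22}=0$ and $|2K_1K_2+\Pi_{12}|\le2\Phi(-v)+2\Phi(-w)$. Moreover,
$$\phi(a)\Phi(-w)\frac{\phi(b)}{\langle b\rangle}\lesssim\phi_2(a,b)\frac{\sigma\phi(b)}{\langle b\rangle}\lesssim k\phi_2(a,b)\le f.$$
The term with $\Phi(-v)$ is symmetric.

In the remaining cases Lemma 4 applies.

**Case 2: BC, or BT with $w<0$.** Reflect so that $r\ge0$, and take $R=Q$. For BC, (S3) gives $f=2e^{-a^2/\nu^2}/(\pi\nu)$. With $\rho=r/\nu$, integration gives a difference of two values of Owen's (1956) function:
$$Q^{\mathrm C}=\frac2\pi\int_\rho^1\frac{e^{-a^2(1+t^2)/2}}{1+t^2}\,dt.$$
Therefore
$$\|Q^{\mathrm C}\|\lesssim e^{-a^2/\nu^2}\int_0^{1-\rho}e^{-a^2\rho t-a^2t^2/2}dt.$$
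The last integral is at most $1-\rho\le2\sigma^2$, and it is $O(1/\langle a\rangle)$. If $r>1/2$ it is also $O(1/\langle a\rangle^2)$, hence $O(\sigma/\langle a\rangle)$ by taking a geometric mean. If $r\le1/2$ then $\sigma\asymp1$. So for all $r\ge0$,
$$\|Q^{\mathrm C}\|\lesssim J_*\min(\sigma,1/\langle a\rangle)\lesssim J/L,\tag{S14}$$
by (S7).

For BT, Table 1 gives $Q=Q^{\mathrm C}+W-W_1$ with $W_1=2\pi_1(\pi_2-\pi_1)_+$. Since $k=\pi_2$, (S13) and Lemma 3 give $\|W\|\lesssim J/L$. The term $W_1$ is present only if $a<b<ra\le0$. In that case $\|W_1\|\lesssim\pi_2\phi(a)/\langle a\rangle$, and there are two possibilities.

- If $\sigma|a|\le1$, then $|w|\le(1-r)|a|/\sigma\le1$. So $L\lesssim\langle a\rangle$ by (S6), and $J\ge2\pi_2\phi(a)\phi(w)\gtrsim\pi_2\phi(a)$.
- If $\sigma|a|>1$, then $L\lesssim\langle a\rangle$ by (S7). Also $\sigma\langle ra\rangle\ge\sigma+r\ge1$, so $\pi_2\le\Phi(ra)\lesssim\sigma\phi(ra)$. Again $J\gtrsim\pi_2\phi(a)$, by (S7).

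Thus $\|W_1\|\lesssim J/L$.

For (S10), we have $\Pi_{22}=0$ and $\phi(a)^2\lesssim f$. The term with $K_1K_2$ is controlled by
$$\phi(a)\Phi(w)\phi(b)/\langle b\rangle\lesssim\pi_2\,\sigma\phi_2(a,b)\le f.$$
Finally, $\Pi_{12}\ne0$ only if $a<b<ra\le0$, and then $\phi(a)\phi(b)\le\phi(a)\phi(ra)\lesssim f$.

For the last two cases, define
$$D(x)=\int_0^\infty\phi(x-t)\,\Phi\!\left(-\frac{|r|t}{\sqrt2\sigma}\right)dt,\qquad\Gamma(a)=\int_a^\infty\phi(x)D(x)\,dx.$$
Use $\Phi(-y)\le e^{-y^2/2}$ for $y\ge0$, and extend the resulting Gaussian integral to $\mathbb R$. This gives $D(x)\le(\sqrt2\sigma/\nu)e^{-r^2x^2/(2\nu^2)}$. Hence
$$\phi(x)D(x)\lesssim\sigma e^{-x^2/\nu^2},\qquad\|\Gamma\|\lesssim J_*/\langle m\rangle.\tag{S15}$$

**Case 3: TC, or TT with $w<0$ and $r\ge0$.** For TC, reflect so that $r\ge0$. Take $R=Q$, so that $\Pi=1-\pi_1^2$. By (S8) and $H_r\ge0$, we have $J\gtrsim\Phi(-\sqrt2m)^2$. So $L\lesssim\langle m\rangle$ by (S6). If $a<0$, then $J/L\gtrsim1$, and both required bounds hold because their left sides are bounded.

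Let $a\ge0$. For TC, $Q$ is twice the probability of a discordant pair:
$$Q=4\Pr\{X>\max(a,X'),\ Y<Y'\}=4\Gamma(a).$$
For TT, $Q=4\Gamma(a)+W$, with $v\ge0$ and $k=p_{00}\ge\pi_2/2$. Now (S13), (S15) and Lemma 3 give $\|Q\|\lesssim J/L$. In (S10) we have $\Pi_{12}=\Pi_{22}=0$, and the other terms are bounded as in Case 2, using $k\ge\pi_2/2$.

**Case 4: TT with $w<0$ and $r<0$.** Here $b<\min(a,ra)$, so $b<0$ and $|b|\ge|ra|$. Take $R=P$. By (S7), $\phi(a)^2+\phi(a)\phi(b)\lesssim f$. Also $\Pi_{22}\ne0$ only if $a+b<0$, and then $|b|>|a|$. This proves (S10).

We next show that $\|P\|\lesssim J_*/\langle m\rangle$. By (S12),
$$P=4A-\{p_{00}^2-(p_{00}-p_{11})_+^2\}.$$
Put $q=\min(p_{00},p_{11})$. The expression in braces is $p_{00}^2$ if $a+b<0$, and $2p_{00}p_{11}-p_{11}^2$ if $a+b>0$. Since $p_{00}|\partial_ap_{11}|\le|A_a|$, and similarly for $b$,
$$0\le P\le4A,\qquad|P_a|\lesssim|A_a|+q\phi(a),\qquad|P_b|\lesssim|A_b|+q\phi(b).$$
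For all thresholds, $|A_a|\le\phi(a)\Pr(X\le a,Y<Y_a)=\phi(a)D(a)$. Integration in $a$ gives $A\le\Gamma(a)$, and symmetry gives $|A_b|\le\phi(b)D(b)$. As $q$ vanishes at $r=-1$, Plackett's identity gives
$$q\lesssim\min\{\phi(a),\phi(b)\}\int_{-1}^r\frac{dt}{\sqrt{1-t^2}}\lesssim\sigma\min\{\phi(a),\phi(b)\}.$$
With (S15), we obtain
$$P+|P_a|/\langle a\rangle\lesssim J_*/\langle m\rangle,\qquad|P_b|\lesssim\sigma e^{-b^2/\nu^2}.$$
If $b^2\ge m^2-1$, the last bound gives $|P_b|/\langle b\rangle\lesssim J_*/\langle m\rangle$.

Otherwise $m=a>1$ and $|r|a\le|b|<a$. Then $\sigma^2a^2\ge a^2-b^2>1$, so $\sigma\langle b\rangle\ge\sigma+|r|\ge1$. Also $v>0$, and $b^2+v^2\ge a^2$ gives $\langle b\rangle\langle v\rangle\gtrsim\langle a\rangle$. Using $|A_b|\le\pi_2\phi(b)\Phi(-v)$ and $q\le\bar\pi_1$, we get $|P_b|\lesssim\phi(a)\phi(b)/\langle a\rangle$. Hence
$$|P_b|/\langle b\rangle\lesssim\sigma\phi(a)\phi(ra)/\langle a\rangle\le J_*/\langle m\rangle.$$

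It remains to prove that $LJ_*/\langle m\rangle\lesssim J$. By (S7), this holds whenever $L\lesssim\langle m\rangle$, and in particular when $\sigma\langle m\rangle\ge1$. Suppose that $\sigma\langle m\rangle<1$, so that $J_*\asymp\sigma e^{-m^2}$. Put $\delta=-(a+b)$. Since $0<a-b\le2m+|\delta|$ and $1+r\ge\sigma^2/2$, (S6) gives
$$L\lesssim\langle m\rangle+|\delta|/\sigma.$$
If $\delta<0$, then $m=a$ and $|\delta|<(1+r)a\le\sigma^2m\le\sigma$. So $L\lesssim\langle m\rangle$.

If $\delta>0$, the interval $[a,-b]$ contains $[m,m+\delta/2]$. Using (S8), and bounding $H$ below by its value at $r=-1$, we get
$$J\gtrsim\Pr(\sqrt2a<X<-\sqrt2b)\gtrsim\min(\delta,1/\langle m\rangle)\,e^{-m^2}.$$
If $\delta\ge1/\langle m\rangle$, the first bound in (S6) gives $L\lesssim\langle m\rangle$. If $\delta<1/\langle m\rangle$, then
$$LJ_*/\langle m\rangle\lesssim J_*+\delta e^{-m^2}\lesssim J.$$
This completes the last case. ∎
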